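# A Short Proof that Diffusion Classifiers are Certifiably Robust

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion classifiers predict a label by comparing class-conditional denoising losses. Chen et al. (NeurIPS 2024) stated that they have an $O(1)$ Lipschitz constant, and hence a certified radius, and argued by estimating gradients. We give a short proof that never differentiates the classifier. The difference between two classes' squared errors is bounded and affine in the input, so it suffices to compare two Gaussian densities. For the likelihood weights with which the classifier is defined, this proves the published Lipschitz bound and radius in every dimension whenever the smallest noise level is at most $1$. When that level is at most $2/3$, both improve by a factor of at least $\sqrt2$. Some condition is necessary: we show that the published statement is false for arbitrary noise schedules. Our own bound holds for all schedules and all nonnegative weights.

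## 1 Introduction

Small perturbations of an image can change the prediction of a neural network [12]. Resistance to known attacks says little about future ones, so one would like a certificate, that is, a radius within which the prediction provably stays fixed. Diffusion classifiers [2, 3, 8] are natural candidates, because their network sees the input only after Gaussian noise has been added.

Chen et al. [1, Theorem 3.1] make this precise with an explicit Lipschitz constant and certified radius. Their argument differentiates the expected denoising loss, bounds the result using the smoothing lemma of Salman et al. [11], estimates the gradient of the softmax, and applies the chain rule. We know of no other proof.

We instead compare two classes at two inputs. The quadratic term in the input cancels, and one triangle inequality controls what remains. This uses no regularity of the network and none of the lemmas in [1] or [11].

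We make three contributions:

- We give a short, self-contained proof of a Lipschitz bound and a certified radius for every noise schedule (Theorem 3.1).
- We deduce the theorem of [1] with its published constants, for the likelihood weights and for all other weights satisfying an explicit inequality (Corollary 3.2).
- We show that the published statement fails without a condition on the schedule (Proposition 3.3), and we identify the optimal constant (Theorem 3.4). The short proof uses neither result.

## 2 Background

### 2.1 Diffusion Models

A diffusion model has noise levels $0<\sigma_1<\sigma_2<\cdots$ and a conditional denoiser $h(z,\sigma_t,k)$. The denoiser estimates an image $x\in[0,1]^D$ of class $k\in\{1,\dots,K\}$, $K\ge2$, from $z=x+\sigma_t\epsilon$, where $\epsilon\sim\mathcal N(0,I)$. With $\|\cdot\|$ the Euclidean norm, the loss of class $k$ is

$$
\ell_k(x)=\frac1{DT}\sum_{t=1}^T w_t\,\mathbb E_\epsilon\|h(x+\sigma_t\epsilon,\sigma_t,k)-x\|^2. \tag{1}
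$$

The weights that [1] obtains from the evidence lower bound (ELBO) on the likelihood are

$$
w_t=\frac{\sigma_{t+1}-\sigma_t}{\sigma_{t+1}^3}. \tag{2}
$$

Other weights are also used in practice, so we allow any $w_t\ge0$ that are not all zero. As in [1, Assumption A.1], **the denoiser takes values in $[0,1]^D$**. That paper also assumes that it is $C^1$; we need only measurability.

### 2.2 Diffusion Classifiers

The diffusion classifier assigns class $y$ the probability

$$
\mathrm{DC}(x)_y=\frac{e^{-\ell_y(x)}}{\sum_k e^{-\ell_k(x)}}. \tag{3}
$$

Throughout, $\underline{p_A}\le \mathrm{DC}(x)_y$ and $\overline{p_B}\ge\max_{k\ne y}\mathrm{DC}(x)_k$. Theorem 3.1 of [1] asserts that $|\mathrm{DC}(x+\delta)_y-\mathrm{DC}(x)_y|\le L_{\rm DC}\|\delta\|$, and that the prediction remains $y$ for $\|\delta\|<R_{\rm DC}$, where

$$
L_{\rm DC}=\frac1{2\sqrt2}\Big(\sqrt{\frac2\pi}+\frac2{\sqrt D}\Big)\sum_{t=1}^T\frac{w_t}{\sigma_tT},
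\qquad
R_{\rm DC}=\frac{\underline{p_A}-\overline{p_B}}{2L_{\rm DC}}. \tag{4}
$$

### 2.3 Randomized Smoothing and Margins

Randomized smoothing certifies the Gaussian average of a fixed bounded function [4, 11]. It does not apply directly to (1), where $x$ is both the center of the noise and the reconstruction target. Chen et al. already expand the square to separate these roles when motivating their theorem.

The other tools we use are standard. The half-space comparison of two Gaussians underlies [4], and Pinot et al. [10] use it to compute their total variation distance. Hein and Andriushchenko [6] certify through differences of logits, and Wei et al. [13] bound the softmax through such differences. Our termwise comparison of exponentials is the argument used for the exponential mechanism [9]; a sharp inequality of this kind appears in Cohen and Fausti [5, Theorem 5.1]. Our contribution is to apply these tools to the difference of two denoising losses. We prove each step we need.

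## 3 Methodology

Sec. 3.1 proves our Lipschitz bound, and Sec. 3.2 compares it with (4). Together they form the whole proof. Sec. 3.3 examines the range in which (4) is valid.

### 3.1 Lipschitzness from Differences of Losses

**Theorem 3.1.** *Let*

$$
\Lambda=\frac1T\sum_{t=1}^T w_t\Big(\frac1{\sigma_t}\sqrt{\frac2\pi}+\frac2{\sqrt D}\Big).
$$

*For every $x\in[0,1]^D$, every $\delta\in\mathbb R^D$ and every class $y$,*

$$
|\mathrm{DC}(x+\delta)_y-\mathrm{DC}(x)_y|\le\frac\Lambda4\|\delta\|. \tag{5}
$$

*Consequently, the prediction at $x+\delta$ is $y$ whenever $\|\delta\|<2(\underline{p_A}-\overline{p_B})/\Lambda$.*

*Proof.* Put $x'=x+\delta$ and $r=\|\delta\|$. Fix $t$ and $k\ne y$. Write $a(z)=h(z,\sigma_t,y)$ and $b(z)=h(z,\sigma_t,k)$, and set

$$
g_x(z)=\frac{\|a(z)-x\|^2-\|b(z)-x\|^2}{D}.
$$

The cube has diameter $\sqrt D$, so

$$
|g_x|\le1,\qquad |g_{x'}-g_x|=\frac2D\,|(a-b)^\top\delta|\le\frac{2r}{\sqrt D}.
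$$

Let $\varphi_x$ be the density of $\mathcal N(x,\sigma_t^2I)$ and $\Phi$ the standard normal distribution function. We have $\varphi_x>\varphi_{x'}$ exactly on the half-space of points closer to $x$ than to $x'$. Since $\Phi'\le1/\sqrt{2\pi}$,

$$
\int|\varphi_{x'}-\varphi_x|
=2\Big[\Phi\Big(\frac r{2\sigma_t}\Big)-\Phi\Big(-\frac r{2\sigma_t}\Big)\Big]
\le\frac r{\sigma_t}\sqrt{\frac2\pi}.
$$

Therefore

$$
\Big|\int g_{x'}\varphi_{x'}-\int g_x\varphi_x\Big|
\le\int|g_{x'}-g_x|\,\varphi_{x'}+\int|g_x|\,|\varphi_{x'}-\varphi_x|
\le\frac{2r}{\sqrt D}+\frac r{\sigma_t}\sqrt{\frac2\pi}.
$$

Multiplying by $w_t/T$ and summing over $t$ shows that $\ell_y-\ell_k$ changes by at most $\Lambda r$ from $x$ to $x'$.

Now write

$$
\mathrm{DC}_y=\frac1{1+e^s},\qquad e^s=\sum_{k\ne y}e^{\ell_y-\ell_k}. \tag{6}
$$

Each term of the sum changes by a factor in $[e^{-\Lambda r},e^{\Lambda r}]$, hence so does the sum. Thus $s$ changes by at most $\Lambda r$. The function $s\mapsto 1/(1+e^s)$ is $\frac14$-Lipschitz, which proves (5).

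Finally, (5) for the classes $y$ and $k$ gives $\mathrm{DC}(x')_y-\mathrm{DC}(x')_k\ge\underline{p_A}-\overline{p_B}-\Lambda r/2$. This is positive within the stated radius. ∎

### 3.2 Recovering the Published Constants

The comparison with (4) depends on the schedule only through the weighted harmonic mean of the noise levels,

$$
\bar\sigma=\frac{\sum_t w_t}{\sum_t w_t/\sigma_t}.
$$

**Corollary 3.2.** *The Lipschitz bound $L_{\rm DC}$ and the radius $R_{\rm DC}$ are valid whenever*

$$
\bar\sigma\le\sqrt2+(\sqrt2-1)\sqrt{D/(2\pi)}. \tag{7}
$$

*For the ELBO weights (2), we have $\bar\sigma\le\frac32\sigma_1$. For these weights, (7) therefore holds for every $D$, every $T$ and every schedule with $\sigma_1\le1$.*

*Proof.* By the definitions,

$$
\frac{\Lambda/4}{L_{\rm DC}}=\frac1{\sqrt2}\cdot\frac{\sqrt{2/\pi}+2\bar\sigma/\sqrt D}{\sqrt{2/\pi}+2/\sqrt D}. \tag{8}
$$

Condition (7) says that this ratio is at most $1$, so Theorem 3.1 gives both claims.

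For the ELBO weights, $\sum_{t>j}w_t\le\int_{\sigma_{j+1}}^\infty\sigma^{-3}\,d\sigma=1/(2\sigma_{j+1}^2)$. Hence

$$
\sum_t w_t\Big(\frac1{\sigma_1}-\frac1{\sigma_t}\Big)
=\sum_{j<T}\Big(\frac1{\sigma_j}-\frac1{\sigma_{j+1}}\Big)\sum_{t>j}w_t
\le\frac12\sum_j\frac{w_j}{\sigma_j},
$$

which rearranges to $\bar\sigma\le\frac32\sigma_1$. The right side of (7) exceeds $1.57$ for all $D\ge1$. ∎

These conditions are mild. The sampling schedule of Karras et al. [7], whose models are used in [1], has smallest noise level $0.002$. For general weights, (7) allows $\bar\sigma\le10.5$ on CIFAR-10 ($D=3072$) and $\bar\sigma\le19.7$ on ImageNet-64 ($D=12288$). By (8), Theorem 3.1 improves both published quantities by a factor of at least $\sqrt2$ when $\bar\sigma\le1$, and in particular for the ELBO weights with $\sigma_1\le2/3$.

### 3.3 The Range of Validity

The published theorem places no upper bound on the noise levels. It cannot hold in that generality.

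**Proposition 3.3.** *If $\bar\sigma>\sqrt2+\sqrt{D/\pi}$, there is a smooth denoiser for which both the Lipschitz bound $L_{\rm DC}$ and the radius $R_{\rm DC}$ fail.*

*Proof.* Let $\mathbf 1$ be the all-ones vector. Take $K=2$, $h(\cdot,\cdot,1)\equiv0$ and $h(\cdot,\cdot,2)\equiv\mathbf 1$. These are the optimal denoisers when each class consists of a single image, black or white. Put $W=\frac1T\sum_t w_t$. Along the unit-speed line $x(s)=(\frac12-\frac s{\sqrt D})\mathbf 1$ we have $\ell_2-\ell_1=2Ws/\sqrt D$, so

$$
\mathrm{DC}(x(s))_1=\tfrac12+\tfrac12\tanh(Ws/\sqrt D).
$$

The slope at $s=0$ is $W/(2\sqrt D)$, and the hypothesis says exactly that this exceeds $L_{\rm DC}$. For small $s>0$, the exact probabilities at $x(s)$ then give $R_{\rm DC}=\tanh(Ws/\sqrt D)/(2L_{\rm DC})>s$. But the prediction changes at $x(0)$, at distance $s$. ∎

For example, when $D=1$, any schedule with $\sigma_1\ge2$ gives a counterexample, whatever the weights.

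The next theorem covers the schedules between Corollary 3.2 and Proposition 3.3. Write $\operatorname{osc}_a$ for the maximum minus the minimum over $a\in[0,1]$. With $Z\sim\mathcal N(0,1)$, define

$$
F_t(v)=\mathbb E\operatorname{osc}_a\Big(\frac Z{\sigma_t}a^2-va\Big),
\qquad
\Lambda_*=\frac1T\sum_t w_tF_t\Big(\frac2{\sqrt D}\Big).
$$

**Theorem 3.4** (Proof in Appendix A). *Fix $D$, the noise levels and the weights. Then $\Lambda_*/4$ is the least $L$ with the following property: for every $K$, every denoiser and every inverse temperature $c>0$, each output of the classifier with weights $cw_t$ is $cL$-Lipschitz on $[0,1]^D$. The same holds if only $C^1$ denoisers are allowed.*

Thus the published Lipschitz bound holds on the cube for all denoisers and temperatures exactly when $\Lambda_*/4\le L_{\rm DC}$. The published radius then follows as in Theorem 3.1.

## 4 Discussions

**Comparison with the gradient proof.** The proof in [1] needs a formula for the gradient of an expected loss, a bound on a vector-valued Gaussian integral, and a bound on the softmax gradient. Sec. 3.1 replaces the first by a triangle inequality, the second by the Gaussian mass of an interval, and the third by the slope of the logistic function. It exchanges no derivative with an integral, and the perturbed input may leave the cube.

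**Why the constants differ.** Two steps of the gradient proof need correction. First, its Lemma A.3 contains the term $\frac2{\sigma_t}\mathbb E[h-x]$, which should be $-2\,\mathbb E[h-x]$, as a constant $h$ shows. Proposition 3.3 exploits this extra factor $1/\sigma_t$. Second, the chain-rule step requires the $\ell_1$ norm of the softmax gradient, which can be $1/2$, but uses the $\ell_2$ bound $1/(2\sqrt2)$. With these two corrections and no other change, that argument gives $\Lambda/2$. This is twice our constant, and it exceeds $L_{\rm DC}$ for every schedule once $D\ge37$.

## 5 Conclusion

The Lipschitzness of diffusion classifiers follows from the fact that the difference of two squared errors is bounded and affine in the input. This gives a short proof of a certificate valid for every schedule. It recovers the theorem of Chen et al. for the ELBO weights whenever $\sigma_1\le1$, and for general weights under the explicit condition (7).

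## References

[1] H. Chen, Y. Dong, S. Shao, Z. Hao, X. Yang, H. Su, and J. Zhu. Diffusion models are certifiably robust classifiers. *NeurIPS*, 2024. arXiv:2402.02316.

[2] H. Chen, Y. Dong, Z. Wang, X. Yang, C. Duan, H. Su, and J. Zhu. Robust classification via a single diffusion model. *ICML*, 2024.

[3] K. Clark and P. Jaini. Text-to-image diffusion models are zero-shot classifiers. *NeurIPS*, 2023.

[4] J. M. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

[5] S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.

[6] M. Hein and M. Andriushchenko. Formal guarantees on the robustness of a classifier against adversarial manipulation. *NeurIPS*, 2017.

[7] T. Karras, M. Aittala, T. Aila, and S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.

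[8] A. C. Li, M. Prabhudesai, S. Duggal, E. Brown, and D. Pathak. Your diffusion model is secretly a zero-shot classifier. *ICCV*, 2023.

[9] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[10] R. Pinot et al. On the robustness of randomized classifiers to adversarial examples. arXiv:2102.10875, 2021.

[11] H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.

[12] C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.

[13] D. Wei, H. Wu, M. Wu, P.-Y. Chen, C. Barrett, and E. Farchi. Convex bounds on the softmax function with applications to robustness verification. *AISTATS*, 2023.

## Appendix A: Proof of Theorem 3.4

### A.1 A Concavity Property

On $[0,1]$, the function $a\mapsto\rho a^2-a$ has a maximizer and a minimizer given by

$$
a_+(\rho)=\mathbb I\{\rho>1\},\qquad a_-(\rho)=\frac1{\max\{1,2\rho\}}.
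$$

Put $m=a_--a_+$. Then $m\ge-1$ everywhere, and $m(\rho)=1$ for $\rho\le0$.

For $v>0$, the quantity $\operatorname{osc}_a(sa^2-va)$ is $1$-Lipschitz in $v$, with derivative $m(s/v)$ whenever $s\ne v$. Let $\psi_t$ be the density of $Z/\sigma_t$. Dominated convergence and the substitution $s=v\rho$ give

$$
\frac{F_t'(v)}v=\int_{\mathbb R}m(\rho)\psi_t(v\rho)\,d\rho=\int_0^\infty\big(1+m(\rho)\big)\psi_t(v\rho)\,d\rho.
$$

The right side is nonincreasing in $v$, so $q\mapsto F_t(\sqrt q)$ is concave. Also, $F_t$ is even, because $Z$ is symmetric. By Jensen's inequality, every unit vector $u$ satisfies

$$
\frac1D\sum_{i=1}^D F_t(2u_i)\le F_t\Big(\frac2{\sqrt D}\Big). \tag{9}
$$

### A.2 The Upper Bound

Since $\Lambda_*$ is linear in the weights, we may take $c=1$. Fix $x\in[0,1]^D$ and a unit vector $u$, and put $Z=u^\top\epsilon$. Write each expectation in (1) as $\int\|h(z,\sigma_t,k)-x\|^2\varphi_x(z)\,dz$. As $h$ is bounded, we may differentiate under the integral:

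$$
\partial_u\ell_k(x)=\frac1{DT}\sum_{t,i}w_t\,\mathbb E\,Q_{t,i}\big(h_i(x+\sigma_t\epsilon,\sigma_t,k)\big), \tag{10}
$$

where

$$
Q_{t,i}(a)=\frac Z{\sigma_t}(a-x_i)^2-2u_i(a-x_i).
$$

Up to terms not involving $a$, the function $Q_{t,i}(a)$ is affine in $x_i$. Hence $\mathbb E\operatorname{osc}_aQ_{t,i}$ is convex in $x_i$. At $x_i=0$ it equals $F_t(2u_i)$. At $x_i=1$, the substitution $a\mapsto1-a$ shows that it equals $F_t(-2u_i)=F_t(2u_i)$. It is therefore at most $F_t(2u_i)$ throughout $[0,1]$. By (9) and (10),

$$
|\partial_u(\ell_y-\ell_k)(x)|\le\frac1{DT}\sum_{t,i}w_tF_t(2u_i)\le\Lambda_*.
$$

So each $\ell_y-\ell_k$ is $\Lambda_*$-Lipschitz on the cube. The argument following (6) shows that $\mathrm{DC}_y$ is $\Lambda_*/4$-Lipschitz there.

### A.3 The Lower Bound

Take $K=2$, $x=0$ and $u=\mathbf 1/\sqrt D$, which points into the cube. With $\rho_t(z)=\mathbf 1^\top z/(2\sigma_t^2)$, define

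$$
h(z,\sigma_t,1)=a_-(\rho_t(z))\,\mathbf 1,\qquad h(z,\sigma_t,2)=a_+(\rho_t(z))\,\mathbf 1.
$$

At $z=\sigma_t\epsilon$ we have $Q_{t,i}(a)=\frac2{\sqrt D}\big(\rho_t(z)a^2-a\big)$. The two denoisers thus attain the minimum and the maximum of every $Q_{t,i}$, and (10) gives $\partial_u(\ell_2-\ell_1)(0)=\Lambda_*$.

With weights $cw_t$, the derivative of $\mathrm{DC}_1$ at $0$ in the direction $u$ is $c\,p_c(1-p_c)\Lambda_*$, where $p_c=\mathrm{DC}(0)_1$. Since $p_c\to\frac12$ as $c\to0$, any admissible $L$ is at least $\Lambda_*/4$.

For smooth denoisers, replace $a_\pm$ by smooth $[0,1]$-valued functions that converge to them almost everywhere. By dominated convergence in (10), $\partial_u(\ell_2-\ell_1)(0)$ tends to $\Lambda_*$, and the same conclusion follows. ∎

## Appendix B: Limitations

Like the theorem in [1], our results concern the exact expectations in (1). A Monte Carlo implementation must supply valid confidence bounds $\underline{p_A}$ and $\overline{p_B}$. We ran no experiments and did not recompute the radii reported in [1]. The certificates for that paper's Noised Diffusion Classifiers come from randomized smoothing, and Proposition 3.3 does not affect them.
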